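\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathsf P}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\ind}{\mathds 1}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ga}{\Gamma}
\newcommand{\Dup}{\overline{D}}
\newcommand{\Dlo}{\underline{D}}

\title{Constant payoff on short windows in zero-sum stochastic games}
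\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite zero-sum stochastic game with discount rate $\la\to0$, optimal play yields a constant expected payoff on blocks of order $1/\la$ stages (Catoni, Oliu-Barton and Ziliotto). We determine how far these blocks can be shortened. We compare the mean payoff over a window of $o(1/\la)$ stages with the limit value of the state in which the window opens, and average the gap over the first $\al/\la$ positions of the window. Every game has a critical exponent $\be<1$. The gap vanishes under all optimal strategies for windows much longer than $\la^{-\be}$ and, if $\be>0$, it persists under some optimal strategies for much shorter windows. The critical exponents that occur are exactly $0$ and the rational numbers in $[1/2,1)$. With four or five states, they are exactly the numbers $1-1/d$, where $d\geq1$ is an integer. For payoffs in $[0,1]$, we also bound the cumulated gap in terms of the number of states and the exponent of the window only. The bound is optimal when this exponent is $1-1/d$, $d\geq2$.
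\end{abstract}

\renewcommand{\abstractname}{Résumé}
\begin{abstract}
Dans un jeu stochastique fini à somme nulle de taux d'escompte $\la\to0$, nous comparons le paiement moyen sur une fenêtre de $o(1/\la)$ étapes à la valeur limite de l'état courant, en moyenne sur la position de la fenêtre. Chaque jeu admet un exposant critique $\be<1$. L'écart tend vers $0$ pour toutes les stratégies optimales si la fenêtre est grande devant $\la^{-\be}$ et, lorsque $\be>0$, il persiste pour certaines d'entre elles si elle est petite devant $\la^{-\be}$. Les exposants critiques possibles sont exactement $0$ et les rationnels de $[1/2,1)$. Pour des paiements dans $[0,1]$, nous majorons l'écart cumulé en fonction du nombre d'états et de l'exposant de la fenêtre. Cette borne est optimale pour les exposants $1-1/d$, où $d\geq2$ est entier.
\end{abstract}

\section{Introduction}

A zero-sum stochastic game, in the sense of Shapley \cite{Sh53}, is a sequence of matrix games linked by a state that both players observe and jointly control. The state $k_m$ and the actions chosen at stage $m$ determine a payoff $g_m$ and the law of $k_{m+1}$. In the $\la$-discounted game, Player 2 pays Player 1 the amount $\sum_{m\geq1}\la(1-\la)^{m-1}g_m$. All games in this paper have finitely many states and actions. The value $v_\la(k)$ then has a Puiseux expansion at $\la=0$, and in particular a limit $v^*(k)$, by a theorem of Bewley and Kohlberg \cite{BK76}.

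The value does not tell how the payoff is spread over time. Sorin, Venel and Vigeral \cite{SVV10} showed that it is spread evenly in one-player problems whose values converge uniformly, and conjectured a two-player version of this \emph{constant payoff property}. Absorbing games were treated by Sorin and Vigeral \cite{SV18}. Catoni, Oliu-Barton and Ziliotto \cite{COZ} obtained the property for all finite discounted games and all pairs of optimal strategies: the expected payoff collected during a fraction $t$ of the game tends to $tv^*(k_1)$. Oliu-Barton \cite{OB20} then considered general evaluations, for a class of games containing the absorbing ones, and Ragel and Ziliotto \cite{RZ24} constructed asymptotically optimal Markov strategies with constant payoff in finite horizon. Limits of the state process were studied by Jaffuel and Oliu-Barton \cite{JOB20}.

These payoff results concern blocks that make up a positive fraction of the game, that is, of order $1/\la$ stages in the discounted case. Some restriction on the length is needed. In the game of Bewley and Kohlberg \cite{BK78} that serves as an illustration in \cite[Section 5.1]{COZ}, optimal play alternates between two states with limit value $1/2$ and payoffs $0$ and $1$. A visit lasts about $\la^{-1/2}$ stages, and the alternation goes on for about $1/\la$ stages. During all that time, a window of $o(\la^{-1/2})$ stages typically has mean payoff $0$ or $1$.

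The purpose of this paper is to find all the time scales at which such a lasting failure can end, and how large the failure can be. We show that each game has a critical window length $\la^{-\be(\Ga)}$, with $\be(\Ga)<1$. Above it, the constant payoff property holds in $L^1$, on average over the position of the window. Our main result is the list of possible exponents:
\[
\begin{array}{c|c|c|c}
\text{number of states} & 1,\,2,\,3 & 4,\,5 & 6\text{ or more}\\ \hline
\rule{0pt}{13pt}\text{values of }\be(\Ga) & \{0\} & \{0,\frac12,\frac23,\frac34,\dots\} & \{0\}\cup\big(\Q\cap[\frac12,1)\big)
\end{array}
\]
Thus the scale $1/\la$ of \cite{COZ} can be improved by a power of $\la$ in each game, but by no power common to all four-state games. Moreover, there is a gap. If the property fails on some windows of diverging length, however short, then for some optimal strategies it fails on all windows of length $o(\la^{-1/2})$. We also give a bound on the size of the failure that involves neither the action sets nor the transition probabilities. It is optimal for every number of states at the exponents $1-1/d$, and the game of Bewley and Kohlberg is a case of equality. To our knowledge, these shorter scales have not been classified before.

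Two ingredients of the proofs come from \cite{COZ}: the envelope argument behind their formula for the derivative of $v_\la$, and the auxiliary Markov decision process that reduces general optimal strategies to Puiseux strategies. We use the first one stage by stage, which shows that $v_\la-\la(1-\la)v_\la'$ is almost a martingale, and combine it with a discrete form of Tanaka's formula. The restrictions on $\be(\Ga)$ come from weighting the indifference conditions of the players by arbitrary functions of the orders of magnitude of their actions. Actions are also sorted by order of magnitude, for absorbing games, in \cite{SV18,OB20}.

Section \ref{sec_model} contains the definitions and the statements. The critical exponent is constructed in Section \ref{sec_critical}, and the restrictions on it are proved in Section \ref{sec_restrictions}. Section \ref{sec_size} bounds the size of the failure. The examples of Section \ref{sec_examples} complete the proofs.

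\section{Model and main results}\label{sec_model}

\subsection{Stochastic games}

A game $\Ga=(K,I,J,g,q)$ consists of a set $K$ of $N$ states, finite action sets $I$ and $J$, a payoff function $g:K\times I\times J\to[0,1]$ and transition probabilities $q(\ell\,|\,k,i,j)$. In our examples the action sets depend on the state, which amounts to duplicating some actions. States and actions are publicly observed. We write $g_m:=g(k_m,i_m,j_m)$, and $\F_m$ is the $\sigma$-field generated by $(k_1,i_1,j_1,\dots,k_m)$. A behavior strategy is \emph{optimal} in the $\la$-discounted game if it guarantees $v_\la(k)$ from every initial state $k$. Unless otherwise stated, limits are taken as $\la\to0$. The symbol $\|\cdot\|$ denotes the supremum norm, and
\[
\rho:=\frac{\la}{1-\la},\qquad \nabla f(k,\ell):=f(\ell)-f(k)\quad\text{for } f\in\R^K .
\]

\paragraph{Shapley's equation.} By \cite{Sh53}, $v_\la$ is the only vector $v\in\R^K$ for which each of the matrix games
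\begin{equation}\label{shapley}
(i,j)\longmapsto \rho\,\big(g(k,i,j)-v(k)\big)+\sum_{\ell\in K}q(\ell\,|\,k,i,j)\,\nabla v(k,\ell),\qquad k\in K,
\end{equation}
has value $0$. Let $M^k_\la$ be this matrix for $v=v_\la$, and let $X_\la(k)$ and $Y_\la(k)$ be its sets of optimal mixed actions. A stationary strategy with values in these sets is optimal. Conversely, under any pair of optimal strategies, the mixed actions used at stage $m$ belong almost surely to $X_\la(k_m)$ and $Y_\la(k_m)$ \cite[Lemma 4.1]{COZ}.

\paragraph{The semi-algebraic approach.} The map $\la\mapsto v_\la$ and the correspondences $X_\la(k)$, $Y_\la(k)$ are semi-algebraic \cite{BK76}. We use the following standard facts. A semi-algebraic correspondence with non-empty values has a semi-algebraic selection. A real semi-algebraic function $f(\la)$ is $C^1$ outside a finite set, and has a Puiseux expansion at $0$ that can be differentiated term by term. Its \emph{order} $\operatorname{ord}f$ is the rational number $a$ such that $f(\la)\sim c\la^a$ with $c\neq0$, or $+\infty$ if $f$ vanishes near $0$.

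\begin{definition}
An \emph{optimal family} $\pi$ consists of an initial state $k_1$ and, for each small $\la$, a pair of optimal strategies of the $\la$-discounted game. It is a \emph{Puiseux family} if these strategies are stationary and semi-algebraic in $\la$. We write $\PP$ and $\E$ for the induced probability and expectation, omitting $\la$.
\end{definition}

\paragraph{Windows.} A \emph{window} is a family $W=(W_\la)$ of positive integers such that $W_\la\to\infty$ and $\la W_\la\to0$. It \emph{has exponent} $\be$ if $W_\la=\la^{-\be+o(1)}$. We usually drop the index $\la$. The error on the window that opens at stage $m$ is
\[
e_m:=\frac1W\sum_{n=m}^{m+W-1}g_n-v^*(k_m).
\]

\begin{definition}
The \emph{upper} and \emph{lower defects} of an optimal family $\pi$ on a window $W$ are
\[
\Dup(\pi,W):=\sup_{\al>0}\,\limsup_{\la\to0}\ \la\!\sum_{m\leq\al/\la}\!\E|e_m|,\qquad
\Dlo(\pi,W):=\sup_{\al>0}\,\liminf_{\la\to0}\ \la\!\sum_{m\leq\al/\la}\!\E\big|\E[e_m\,|\,\F_m]\big| .
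\]
\end{definition}

Clearly $\Dlo\leq\Dup$. We prove upper bounds for $\Dup$, which involves realized payoffs. We prove lower bounds for $\Dlo$, which involves only expected payoffs in the game that starts at stage $m$, as in \cite{COZ}. Averaging over $m$ discards the transient effects that last for a vanishing fraction of the game.

\subsection{Main results}

\begin{thm}[Critical window]\label{thm_critical}
For every game $\Ga$ there is a unique number $\be(\Ga)\in[0,1)$ with the following properties.
\begin{enumerate}
\item[$(i)$] If $W$ is a window and $\la^{\be(\Ga)}W_\la\to\infty$, then $\Dup(\pi,W)=0$ for every optimal family $\pi$.
\item[$(ii)$] If $\be(\Ga)>0$, there are a Puiseux family $\pi$ and $c>0$ such that $\Dlo(\pi,W)\geq c$ for every window $W$ with $\la^{\be(\Ga)}W_\la\to0$.
\end{enumerate}
\end{thm}

\begin{thm}[Possible exponents]\label{thm_exponents}
As $\Ga$ ranges over the games with $N$ states and arbitrary finite action sets, the set of values of $\be(\Ga)$ is
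\[
\begin{cases}
\{0\} & \text{if } N\leq3,\\
\{1-1/d \;:\; d=1,2,3,\dots\} & \text{if } N\in\{4,5\},\\
\{0\}\cup\big(\Q\cap[1/2,1)\big) & \text{if } N\geq6.
\end{cases}
\]
\end{thm}

\begin{thm}[Size of the defect]\label{thm_size}
Let $N\geq2$ and $\be\in(0,1)$. For every game with $N$ states and payoffs in $[0,1]$, every optimal family $\pi$ and every window $W$ of exponent $\be$,
\begin{equation}\label{size}
\Dup(\pi,W)\leq\frac{1-\be}{2\be}\left(\Big\lfloor\frac N2\Big\rfloor-1\right).
\end{equation}
If $\be=1-1/d$ for an integer $d\geq2$, the right-hand side equals the supremum of $\Dlo(\pi,W)$ over all such games, families and windows.
\end{thm}

\section{The critical window}\label{sec_critical}

\subsection{Variation of the value along optimal plays}

The \emph{order} of a pair of states is $a(k,\ell):=\operatorname{ord}\nabla v_\la(k,\ell)\in[0,+\infty]$. It is symmetric, it is zero exactly when $v^*(k)\neq v^*(\ell)$, and
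\begin{equation}\label{ultra}
a(k,k'')\geq\min\{a(k,k'),a(k',k'')\}.
\end{equation}
For small $\la$, set
\[
u_\la:=\la(1-\la)\,v_\la',\qquad w_\la:=v_\la-u_\la,
\]
where the prime denotes the derivative in $\la$. The Puiseux expansion shows that $u_\la\to0$, that $w_\la\to v^*$, and that on a pair of finite order $a$,
\begin{equation}\label{euler}
\nabla u_\la=(a+o(1))\,\nabla v_\la,\qquad \nabla w_\la=(1-a+o(1))\,\nabla v_\la .
\end{equation}
On a pair of infinite order, the three differences vanish. Set $\bar g_m:=\E[g_m\,|\,\F_m]$ and, for $f\in\R^K$,
\[
\Delta_mf:=\nabla f(k_m,k_{m+1}),\quad L_mf:=\E[\Delta_mf\,|\,\F_m],\quad
V_T(f):=\sum_{m\leq T}\E|\Delta_mf|,\quad R_T(f):=\sum_{m\leq T}\E|L_mf| .
\]

\begin{lem}\label{lem_drift}
For all small $\la$ and all pairs of optimal strategies, almost surely,
\begin{equation}\label{drift}
L_mv_\la=\rho\,\big(v_\la(k_m)-\bar g_m\big),\qquad L_mw_\la=-\rho\,u_\la(k_m).
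\end{equation}
Consequently, with an error that is uniform in the stage, the play and the strategies,
\begin{equation}\label{payoff}
\bar g_m-v^*(k_m)=-\rho^{-1}L_mu_\la+o(1).
\end{equation}
\end{lem}

\begin{proof}
Fix $k$ and write $M_\la=M_\la^k$. For $(x,y)\in X_\la(k)\times Y_\la(k)$ we have $x^\top M_\la y=0$, which is the first identity.

We claim that, for small $\la$, all these pairs also satisfy $x^\top M'_\la y=0$. Otherwise, by semi-algebraicity, there is a $C^1$ selection $(x_\la,y_\la)$ on some open interval along which $x_\la^\top M'_\la y_\la\neq0$. At $\mu=\la$, the map $\mu\mapsto x_\mu^\top M_\la y_\la$ is maximal and the map $\mu\mapsto x_\la^\top M_\la y_\mu$ is minimal, so both have derivative $0$. Differentiating $x_\la^\top M_\la y_\la=0$ then gives a contradiction. Since
\[
\big(M_\la-\la(1-\la)M'_\la\big)(i,j)=\rho\,u_\la(k)+\sum_\ell q(\ell\,|\,k,i,j)\nabla w_\la(k,\ell),
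\]
the claim yields the second identity. Subtracting the two identities gives \eqref{payoff}.
\end{proof}

Let $\underline v:=\min_k v^*(k)$ and $\overline v:=\max_kv^*(k)$. A state $k$ is \emph{interior} if $\underline v<v^*(k)<\overline v$. Set
\[
G(k):=\frac{(\overline v-v^*(k))(v^*(k)-\underline v)}{\overline v-\underline v}\leq\frac14
\]
for interior states, and $G(k):=0$ for the others. Finally, define $\phi_k\in\R^K$ by $\phi_k(\ell):=|w_\la(\ell)-w_\la(k)|$.

\begin{lem}\label{lem_tanaka}
There is $\ep_\la\to0$ such that the following holds for all small $\la$, all pairs of optimal strategies and all $T\geq1$.
\begin{enumerate}
\item[$(i)$] For every $f\in\R^K$, $V_T(f)\leq N\big(\max f-\min f+R_T(f)\big)$. In particular, $V_T(v_\la)\leq N(1+\rho T)$.
\item[$(ii)$] For every state $k$, both $R_T(\phi_k)$ and $\sum_{m\leq T}\E\big[\ind_{\{k_m=k\}}|\Delta_mw_\la|\big]$ are at most $2G(k)+\ep_\la(1+\la T)$.
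\end{enumerate}
\end{lem}

\begin{proof}
Fix $k$ and $f$, and let $\phi:=|f-f(k)|$. If $k_m=k$, then $\Delta_m\phi=|\Delta_mf|$. In all cases, $L_m\phi\geq-|L_mf|$ by Jensen's inequality. Hence both $|L_m\phi|$ and $\ind_{\{k_m=k\}}\E[\,|\Delta_mf|\;|\,\F_m]$ are at most $L_m\phi+2|L_mf|$, and for the second quantity the factor $2$ can be dropped. Summing over $m$,
\begin{align*}
\sum_{m\leq T}\E\big[\ind_{\{k_m=k\}}|\Delta_mf|\big]&\leq\E[\phi(k_{T+1})]-\phi(k_1)+R_T(f),\\
R_T(\phi)&\leq\E[\phi(k_{T+1})]-\phi(k_1)+2R_T(f).
\end{align*}
Summing the first inequality over $k$ gives $(i)$, since $R_T(v_\la)\leq\rho T$ by \eqref{drift}.

For $(ii)$, take $f=w_\la$, so that $R_T(w_\la)\leq\rho T\|u_\la\|$. Let $H$ be the affine function that agrees with $z\mapsto|z-v^*(k)|$ at $\underline v$ and $\overline v$, with $H=0$ if $\underline v=\overline v$. Its slope lies in $[-1,1]$, and $0\leq H(z)-|z-v^*(k)|\leq2G(k)$ on $[\underline v,\overline v]$. Therefore
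\begin{align*}
\E[\phi_k(k_{T+1})]-\phi_k(k_1)&\leq\E[H(w_\la(k_{T+1}))]-H(w_\la(k_1))+2G(k)+O(\|w_\la-v^*\|)\\
&\leq R_T(w_\la)+2G(k)+O(\|w_\la-v^*\|).\qedhere
\end{align*}
\end{proof}

\subsection{Active pairs}

Given an optimal family, define the discounted numbers of transitions and of visits by
\[
\nu_\la(k,\ell):=\sum_{m\geq1}(1-\la)^{m-1}\PP(k_m=k,\,k_{m+1}=\ell),\qquad \nu_\la(k):=\sum_{\ell}\nu_\la(k,\ell)\leq\frac1\la .
\]
They are semi-algebraic in $\la$ for a Puiseux family. We pass from finite horizons to discounted sums with the identity
\begin{equation}\label{abel}
\sum_{m\geq1}(1-\la)^{m-1}c_m=\sum_{T\geq1}\la(1-\la)^{T-1}\sum_{m\leq T}c_m\qquad(c_m\geq0).
\end{equation}
Together with Lemma \ref{lem_tanaka}$(i)$, it gives
\begin{equation}\label{counts}
\nu_\la(k,\ell)\,|\nabla v_\la(k,\ell)|=O(1),\qquad
\limsup_{\la\to0}\sum_{m>\al/\la}(1-\la)^{m-1}\E|\Delta_mv_\la|\leq N(2+\al)e^{-\al}.
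\end{equation}
So a pair of order $a$ is crossed $O(\la^{-a})$ times. The critical window is governed by the pairs for which this bound is attained.

\begin{definition}
A pair $(k,\ell)$ of order $a$ is \emph{active under} a Puiseux family if $0<a<1$ and $\lim\la^a\nu_\la(k,\ell)>0$. It is \emph{active} if it is active under some Puiseux family. Let $\A$ be the finite set of orders of active pairs, and set
\[
\be(\Ga):=1-\min\big(\A\cup\{1\}\big)\in\Q\cap[0,1).
\]
\end{definition}

\begin{lem}\label{lem_active}
Let $(k,\ell)$ have order $a\in(0,1)$.
\begin{enumerate}
\item[$(i)$] If it is not active, then $\la^a\nu_\la(k,\ell)\to0$ under every optimal family.
\item[$(ii)$] If it is active, then $k$ and $\ell$ are interior.
\end{enumerate}
\end{lem}

\begin{proof}
$(i)$ We argue as in \cite[Section 4.2]{COZ}. Fix the initial state. Consider the $\la$-discounted Markov decision process with compact action set $X_\la(k')\times Y_\la(k')$ in state $k'$, with transitions $q$, and whose reward is the probability of moving from $k$ to $\ell$ at the current stage. It has an optimal stationary policy. Hence $\nu_\la(k,\ell)$ is maximized, among all pairs of optimal strategies, by a stationary pair. For stationary pairs $(x,y)$, this quantity is a rational function of $(\la,x,y)$, so the maximizers have a semi-algebraic selection. This selection is a Puiseux family, and under it $\la^a\nu_\la(k,\ell)\to0$ by assumption.

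$(ii)$ Lemma \ref{lem_tanaka}$(ii)$ and \eqref{abel} give $\nu_\la(k,\ell)|\nabla w_\la(k,\ell)|\leq2G(k)+o(1)$. By \eqref{euler}, the left-hand side has a positive limit under some family. So $k$ is interior, and so is $\ell$ because $v^*(\ell)=v^*(k)$.
\end{proof}

\begin{rem}
There is no active pair, and therefore $\be(\Ga)=0$, when $v^*$ is constant, when $v^*$ is injective, and when the game is absorbing.
\end{rem}

\subsection{Proof of Theorem \ref{thm_critical}}

Uniqueness is clear, so we check $(i)$ and $(ii)$ for the number $\be(\Ga)$ just defined. Let $W$ be a window, let $\al>0$, and set $T:=\lfloor\al/\la\rfloor$.

Say that a family $f_\la\in\R^K$ is \emph{dominated} if $|\nabla f_\la|=O(|\nabla v_\la|)$ on every pair of states. This is the case for $v^*$, $u_\la$ and $w_\la$. By Lemma \ref{lem_tanaka}$(i)$, a dominated family satisfies $V_{T+W}(f_\la)=O(1)$. Set $\tilde g_n:=g_n-v^*(k_n)$ and $\tilde e_m:=W^{-1}\sum_{n=m}^{m+W-1}\tilde g_n$. As $|e_m-\tilde e_m|\leq\sum_{n=m}^{m+W-1}|\Delta_nv^*|$,
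\begin{equation}\label{tilde}
\la\sum_{m\leq T}\E|e_m-\tilde e_m|\leq\la W\,V_{T+W}(v^*)=o(1).
\end{equation}

\begin{lem}\label{lem_smooth}
Suppose that $u_\la=f_\la+\tilde f_\la$, where $\tilde f_\la$ is dominated and $\|\tilde f_\la\|=o(\la W)$. Then, under every optimal family,
\[
\la\sum_{m\leq T}\E|e_m|\leq R_{T+W}(f_\la)+o(1).
\]
\end{lem}

\begin{proof}
By \eqref{tilde}, we may replace $e_m$ by $\tilde e_m$. By \eqref{payoff},
\[
\tilde g_n=(g_n-\bar g_n)-\rho^{-1}L_nf_\la-\rho^{-1}L_n\tilde f_\la+o(1).
\]
The terms $g_n-\bar g_n$ are bounded martingale differences, and contribute $O(W^{-1/2})$. Each stage belongs to at most $W$ windows and $\la\leq\rho$, so the terms $L_nf_\la$ contribute at most $R_{T+W}(f_\la)$. For the remaining terms, write
\[
S_m:=\sum_{n=m}^{m+W-1}L_n\tilde f_\la=\tilde f_\la(k_{m+W})-\tilde f_\la(k_m)-\sum_{n=m}^{m+W-1}\big(\Delta_n\tilde f_\la-L_n\tilde f_\la\big).
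\]
The last sum has orthogonal terms, so its second moment is at most $2\|\tilde f_\la\|\sum_{n=m}^{m+W-1}\E|\Delta_n\tilde f_\la|$. Put $\kappa:=2T\|\tilde f_\la\|/W$, which tends to $0$. By the Cauchy--Schwarz inequality,
\[
\frac{\la}{\rho W}\sum_{m\leq T}\E|S_m|\leq\kappa+\big(\kappa\,V_{T+W}(\tilde f_\la)\big)^{1/2}=o(1).\qedhere
\]
\end{proof}

\paragraph{Step 1:} \emph{Long windows.}\\
Let $a_0:=1-\be(\Ga)\in(0,1]$. The assumption in $(i)$ reads $\la^{a_0}=o(\la W)$. By \eqref{ultra}, the relation $a(k,\ell)\geq a_0$ is an equivalence relation. Choose one representative in each class, let $\bar k$ be that of $k$, and set $f_\la(k):=u_\la(\bar k)$. Then $\tilde f_\la:=u_\la-f_\la$ is $O(\la^{a_0})$. It is dominated, because $\nabla\tilde f_\la=\nabla u_\la$ inside a class, while $\la^{a_0}=o(|\nabla v_\la|)$ between two classes. So Lemma \ref{lem_smooth} applies. Moreover,
\[
R_{T+W}(f_\la)\leq V_{T+W}(f_\la)\leq(1-\la)^{-(T+W)}\sum_{k,\ell}\nu_\la(k,\ell)\,|\nabla f_\la(k,\ell)| .
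\]
The prefactor is bounded. Consider a term of the sum, with $a=a(k,\ell)$. If $a\geq a_0$, it is zero. If $a=0$, then $\nu_\la(k,\ell)=O(1)$ by \eqref{counts}, and $f_\la\to0$. If $0<a<a_0$, the pair is not active, so $\nu_\la(k,\ell)=o(\la^{-a})$ by Lemma \ref{lem_active}, while $\nabla f_\la(k,\ell)=O(\la^a)$. All terms tend to $0$, which proves $(i)$.

\paragraph{Step 2:} \emph{A function of the state that is correlated with the payoff.}\\
Assume $\be(\Ga)>0$. Choose a Puiseux family under which a pair $(k,\ell)$ of order $a_0$ is active, and put $\delta:=\la^{a_0}$. By \eqref{counts}, we can fix $\al$ and $c_1>0$ such that, for small $\la$, the expected number of transitions from $k$ to $\ell$ in the first $T$ stages is at least $c_1/\delta$. Define
\[
\Theta(z):=\sqrt{\delta^2+(z-u_\la(k))^2},\qquad \chi:=\Theta'\circ u_\la\in[-1,1]^K .
\]
Then $0\leq\Theta''\leq1/\delta$ and $\chi(k)=0$. By \eqref{euler}, $\Theta(u_\la(\ell))-\Theta(u_\la(k))\geq c_2\delta$ for some $c_2>0$. By convexity,
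\[
\Delta_m(\Theta\circ u_\la)\geq\chi(k_m)\,\Delta_mu_\la+c_2\delta\,\ind_{\{k_m=k,\,k_{m+1}=\ell\}} .
\]
Sum over $m\leq T$ and take expectations. The left-hand side telescopes, and is at most $2\|u_\la\|=o(1)$. Using \eqref{payoff}, we obtain
\begin{equation}\label{correl}
\la\sum_{m\leq T}\E[\chi(k_m)\,\tilde g_m]\geq c_1c_2-o(1).
\end{equation}

\paragraph{Step 3:} \emph{Short windows.}\\
The assumption in $(ii)$ reads $\la W/\delta\to0$. We have $V_{T+W}(\chi)\leq V_{T+W}(u_\la)/\delta=O(1/\delta)$. For $0\leq n<W$, replacing $\chi(k_m)$ by $\chi(k_{m+n})$ and then shifting the index gives
\[
\la\,\Big|\sum_{m\leq T}\E[\chi(k_m)\tilde g_{m+n}]-\sum_{m\leq T}\E[\chi(k_m)\tilde g_m]\Big|\leq\la W\big(V_{T+W}(\chi)+2\big)=o(1).
\]
Averaging over $n$ and using \eqref{tilde}, we see that \eqref{correl} remains true with $e_m$ in place of $\tilde g_m$. Since $\chi(k_m)$ is $\F_m$-measurable and bounded by $1$, it follows that $\Dlo(\pi,W)\geq c_1c_2$. \hfill$\square$

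\section{Restrictions on the critical exponent}\label{sec_restrictions}

In this section we prove that $\be(\Ga)$ always belongs to the set given in Theorem \ref{thm_exponents}.

\subsection{Balance equations}

Fix a Puiseux family $(x_\la,y_\la)$. Introduce a symbol $\dagger$, which accounts for the stage payoff in \eqref{shapley}, and set $a(k,\dagger):=1$. Define
\begin{align*}
F_{ij}(k,\ell)&:=\lim\ \nu_\la(k)\,x_\la(k,i)\,y_\la(k,j)\,q(\ell\,|\,k,i,j)\,\nabla v_\la(k,\ell)\qquad(\ell\in K),\\
F_{ij}(k,\dagger)&:=\lim\ \nu_\la(k)\,x_\la(k,i)\,y_\la(k,j)\,\rho\,\big(g(k,i,j)-v_\la(k)\big).
\end{align*}
These functions of $\la$ are semi-algebraic, and bounded by \eqref{counts} and $\nu_\la(k)\leq1/\la$, so the limits exist. Let $F(k,\ell):=\sum_{i,j}F_{ij}(k,\ell)$. For $\ell\in K$, this is the limit of $\nu_\la(k,\ell)\nabla v_\la(k,\ell)$, and the terms of the sum have a common sign. The set
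\[
\A_k:=\{1\}\cup\{a(k,\ell)\;:\;\ell\in K,\ F(k,\ell)\neq0\}
\]
is contained in $\A\cup\{0,1\}$. Sums over $\ell\in K\cup\{\dagger\}$ below run over the non-zero terms.

\begin{lem}\label{lem_balance}
For every state $k$, $\sum_{\ell\in K\cup\{\dagger\}}F(k,\ell)=0$. Moreover, let $\psi:[0,1]\to\R$ and $c:\A_k\to\R$ be any functions such that
\[
\psi(\eta+a)-\psi(\eta)=c(a)\qquad\text{for all } a\in\A_k \text{ and } \eta\in[0,1-a].
\]
Then $\sum_{\ell\in K\cup\{\dagger\}}c(a(k,\ell))\,F(k,\ell)=0$.
\end{lem}

\begin{proof}
We may assume that $\nu_\la(k)>0$, and keep only the actions that have positive probability in state $k$ for small $\la$. Each of them yields exactly $0$ in $M^k_\la$ against the mixed action of the opponent. Hence
\begin{equation}\label{rowcol}
\sum_{j,\ell}F_{ij}(k,\ell)=0\quad\text{for each } i,\qquad \sum_{i,\ell}F_{ij}(k,\ell)=0\quad\text{for each } j.
\end{equation}
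The first assertion follows. Next, set
\[
\xi_i:=\operatorname{ord}\big(\la\,\nu_\la(k)\,x_\la(k,i)\big)\geq0,\qquad\eta_j:=\operatorname{ord}y_\la(k,j)\geq0 .
\]
If $F_{ij}(k,\ell)\neq0$, then $a(k,\ell)\in\A_k$ and $\xi_i+\eta_j+a(k,\ell)=1$, so that $c(a(k,\ell))=\psi(1-\xi_i)-\psi(\eta_j)$. Extend $\psi$ by $0$ outside $[0,1]$. The sum in the statement equals
\[
\sum_i\psi(1-\xi_i)\sum_{j,\ell}F_{ij}(k,\ell)-\sum_j\psi(\eta_j)\sum_{i,\ell}F_{ij}(k,\ell),
\]
which is $0$ by \eqref{rowcol}.
\end{proof}

The choice $\psi(\eta)=\eta$ only gives back the leading term of \eqref{drift}. The restrictions come from discontinuous functions $\psi$.

\begin{proposition}\label{prop_psi}
Suppose that some function $\psi:[0,1]\to\R$ satisfies $\psi(\eta+a)-\psi(\eta)=1$ for all $a\in\A\cup\{1\}$ and all $\eta\in[0,1-a]$. Then $\A=\emptyset$.
\end{proposition}

\begin{proof}
Fix a Puiseux family. Apply Lemma \ref{lem_balance} with $c(0)=0$ and $c=1$ elsewhere, and subtract the two identities. For every $k$, this gives $\sum_{\ell\,:\,a(k,\ell)=0}F(k,\ell)=0$. Now $\nabla v^*\sim\nabla v_\la$ on pairs of order $0$, and $\nabla v^*=0$ on the other pairs. By stationarity,
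\[
\sum_{m\geq1}(1-\la)^{m-1}\E|L_mv^*|=\sum_{k}\Big|\sum_\ell\nu_\la(k,\ell)\nabla v^*(k,\ell)\Big|\longrightarrow0 .
\]
By \eqref{drift}, the same holds for $w_\la$, hence for $f_\la:=w_\la-v^*$. As $f_\la\to0$, Lemma \ref{lem_tanaka}$(i)$ and \eqref{abel} show that $\nu_\la(k,\ell)|\nabla f_\la(k,\ell)|\to0$ for all pairs. On a pair of order $a\in(0,1)$ we have $\nabla f_\la=\nabla w_\la\sim(1-a)\nabla v_\la$, so this pair is not active under the family.
\end{proof}

\subsection{The excluded exponents}\label{sec_excluded}

Assume that $\A\neq\emptyset$, and let $a:=\min\A=1-\be(\Ga)$.

\paragraph{Step 1:} \emph{The gap.}\\
If $a>1/2$, then $\psi:=\ind_{(1/2,1]}$ satisfies the assumption of Proposition \ref{prop_psi}, a contradiction. Hence $\be(\Ga)\geq1/2$.

\paragraph{Step 2:} \emph{At least four states are needed.}\\
By Lemma \ref{lem_active}$(ii)$, there are two interior states. Two further states have limit values $\underline v$ and $\overline v$. Hence $N\geq4$.

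\paragraph{Step 3:} \emph{If $N\leq5$, then $1/a$ is an integer.}\\
Suppose that it is not. For $t\in\R$, the function
\[
\psi_t(\eta):=\lfloor\eta/a\rfloor+\big(t-\lfloor1/a\rfloor\big)\,\ind_{\{\eta\notin a\Z\}}
\]
satisfies $\psi_t(\eta+a)-\psi_t(\eta)=1$ and $\psi_t(1)-\psi_t(0)=t$. If $\A=\{a\}$, then $\psi_1$ contradicts Proposition \ref{prop_psi}.

Otherwise, $\A$ contains some $a'>a$. There are then exactly three interior states, and by \eqref{ultra} they can be named $k,\ell_1,\ell_2$ so that
\[
a(k,\ell_1)=a(k,\ell_2)=a,\qquad a(\ell_1,\ell_2)=a' .
\]
Take a Puiseux family under which a pair of order $a$ is active. This pair contains $k$. Along any play, entrances into $k$ and exits from $k$ alternate, so their discounted numbers differ by at most $1$. Pairs formed by $k$ and a non-interior state have order $0$, and contribute $O(1)$ by \eqref{counts}. Therefore $\la^a\big(\nu_\la(k,\ell_1)+\nu_\la(k,\ell_2)\big)$ has a positive limit. Since $a'>a$, we have $\nabla v_\la(k,\ell_1)\sim\nabla v_\la(k,\ell_2)$, and so $F(k,\ell_1)+F(k,\ell_2)\neq0$. But $\A_k\subset\{0,a,1\}$, and Lemma \ref{lem_balance} applied with $\psi_0$ says that this sum is $0$. \hfill$\square$

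\section{Size of the defect}\label{sec_size}

We now prove inequality \eqref{size}. Let $W$ have exponent $\be$, and put $\theta:=(1-\be)/\be$. The idea is to write $u_\la$, up to a negligible term, as a piecewise affine function of $w_\la$.

\paragraph{Step 1:} \emph{Interpolation.}\\
Consider the equivalence relation $a(k,\ell)>1-\be$. Choose representatives $b_0,\dots,b_n$ of its classes, numbered so that $v_\la(b_0)<\dots<v_\la(b_n)$ for small $\la$. If $n=0$, Lemma \ref{lem_smooth} with the constant function $f_\la=u_\la(b_0)$ gives $\Dup=0$. So assume $n\geq1$.

The orders $a_i:=a(b_{i-1},b_i)$ are at most $1-\be<1$. By \eqref{euler}, $w_\la(b_0)<\dots<w_\la(b_n)$ for small $\la$, and
\[
\theta_i^\la:=\frac{\nabla u_\la(b_{i-1},b_i)}{\nabla w_\la(b_{i-1},b_i)}\longrightarrow\theta_i:=\frac{a_i}{1-a_i}\in[0,\theta].
\]
Define
\[
f_\la:=C_\la+\frac{\theta_1^\la+\theta_n^\la}{2}\,w_\la+\frac12\sum_{i=1}^{n-1}(\theta_{i+1}^\la-\theta_i^\la)\,\phi_{b_i},
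\]
where the constant $C_\la$ is chosen so that $f_\la(b_0)=u_\la(b_0)$. As a function of $w_\la$, this expression has slope $\theta_i^\la$ between $w_\la(b_{i-1})$ and $w_\la(b_i)$. Hence $\tilde f_\la:=u_\la-f_\la$ vanishes at every $b_i$. It is also dominated, so $\|\tilde f_\la\|=O(\la^{a'})$ for some $a'>1-\be$. As $\la W=\la^{1-\be+o(1)}$, Lemma \ref{lem_smooth} applies. With \eqref{drift} and Lemma \ref{lem_tanaka}$(ii)$, it gives
\begin{equation}\label{refined}
\Dup(\pi,W)\leq\sum_{i=1}^{n-1}|\theta_{i+1}-\theta_i|\,G(b_i).
\end{equation}

\paragraph{Step 2:} \emph{Counting the changes of slope.}\\
Only interior states contribute to \eqref{refined}. Let $z$ be the limit value of such a state. The representatives with limit value $z$ are consecutive, say $b_i$ for $i_0\leq i<i_0+n_z$, and $\theta_{i_0}=\theta_{i_0+n_z}=0$. We claim that
\[
\sum_{i=i_0}^{i_0+n_z-1}|\theta_{i+1}-\theta_i|\leq2\lfloor n_z/2\rfloor\,\theta .
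\]
Indeed, by convexity it is enough to consider sequences with values in $\{0,\theta\}$. Such a sequence starts and ends at $0$, so it changes an even number of times, and at most $n_z$ times. Since $G\leq1/4$ and $\sum_zn_z\leq N-2$, we obtain $\Dup(\pi,W)\leq\frac\theta2\lfloor\frac{N-2}2\rfloor$, which is \eqref{size}. \hfill$\square$

\section{Examples and a remark}\label{sec_examples}

In the games below, the payoff depends only on the state. Equation \eqref{shapley} then says that the \emph{transition game} $(i,j)\mapsto\sum_\ell q(\ell\,|\,k,i,j)\nabla v(k,\ell)$ has value $\rho\,(v(k)-g(k))$.

\subsection{A chain of oscillating pairs}

The first example extends the game of \cite{BK78}. Matrices of size $d$ that produce the power $\la^{1/d}$ are classical for absorbing games; see \cite{K74,AOB}.

Fix integers $d\geq2$ and $n\geq1$, and numbers $0=z_0<z_1<\dots<z_n<z_{n+1}=1$. The states are $0,1,\dots,2n+1$. States $0$ and $2n+1$ are absorbing, with payoffs $0$ and $1$. In the other states both players have actions $1,\dots,d$. For $1\leq h\leq n$, set
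\[
\kappa_h^+:=(1-z_h)(z_{h+1}-z_h)^{d-1},\qquad\kappa_h^-:=z_h(z_h-z_{h-1})^{d-1}.
\]
\begin{itemize}
\item State $2h$ has payoff $1$. If $j=i$, it moves to $2h-1$ with probability $\kappa_h^+$. If $j=i+1$, it moves to $2h+1$ with probability $\kappa_h^+$.
\item State $2h-1$ has payoff $0$. If $i=j$, it moves to $2h$ with probability $\kappa_h^-$. If $i=j+1$, it moves to $2h-2$ with probability $\kappa_h^-$.
\end{itemize}
In all other cases the state does not change.

\begin{proposition}\label{prop_chain}
This game has critical exponent $1-1/d$. For every optimal family $\pi$ with initial state $1$, and every window with $\la^{1-1/d}W\to0$,
\[
\Dlo(\pi,W)=\Dup(\pi,W)=\frac{2z_1}{d-1}\sum_{h=1}^n(1-z_h).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1:} \emph{The transition games.}
For $\delta,\ep>0$, let $E(\delta,\ep)$ be the $d\times d$ matrix with $-\delta$ on the diagonal, $\ep$ just above it, and $0$ elsewhere. Put
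\[
t:=\frac\delta\ep,\qquad S(t):=\sum_{i=1}^di\,t^{i-1},\qquad y_j:=\frac{t^{j-1}+\dots+t^{d-1}}{S(t)},\qquad x_i:=y_{d+1-i}.
\]
All coordinates of $Ey$ and $x^\top E$ equal $-\Phi(\delta,\ep)$, where $\Phi(\delta,\ep):=\delta\,t^{d-1}/S(t)$. So this is the value, and $x,y$ are optimal. They are the only optimal actions, because they have full support and $E$ is invertible. As $t\to0$, the events $\{j=i\}$ and $\{j=i+1\}$ have probabilities equivalent to $d\,t^{d-1}$ and $(d-1)t^d$.

For an increasing vector $v$, write $\delta_h:=v(2h)-v(2h-1)$ and $\ep_h:=v(2h+1)-v(2h)$. The transition games in states $2h$ and $2h-1$ are $\kappa_h^+E(\delta_h,\ep_h)$ and $-\kappa_h^-E(\delta_h,\ep_{h-1})^\top$. Shapley's equation becomes $v(0)=0$, $v(2n+1)=1$ and
\[
\rho\,(1-v(2h))=\kappa_h^+\Phi(\delta_h,\ep_h),\qquad\rho\,v(2h-1)=\kappa_h^-\Phi(\delta_h,\ep_{h-1}).
\]

\medskip\noindent\textbf{Step 2:} \emph{The value.}
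Substitute $\rho=s^d$, $v(2h-1)=Z_h$ and $\delta_h=sX_h$, and divide by $s^d$. The resulting system is smooth near $s=0$, $Z_h=z_h$, $X_h=1$. With $Z_0=0$ and $Z_{n+1}=1$, at $s=0$ it reads
\[
(1-Z_h)(Z_{h+1}-Z_h)^{d-1}=\kappa_h^+X_h^d,\qquad Z_h(Z_h-Z_{h-1})^{d-1}=\kappa_h^-X_h^d,
\]
and it is solved by $Z_h=z_h$, $X_h=1$. Let $(\dot Z,\dot X)$ belong to the kernel of the Jacobian at this point. Subtracting the logarithmic derivatives of the two equations gives
\[
\frac{\dot Z_h}{z_h(1-z_h)}=(d-1)\left(\frac{\dot Z_{h+1}-\dot Z_h}{z_{h+1}-z_h}+\frac{\dot Z_{h-1}-\dot Z_h}{z_h-z_{h-1}}\right),\qquad\dot Z_0=\dot Z_{n+1}=0.
\]
Thus $\dot Z$ has neither a positive maximum nor a negative minimum. So $\dot Z=0$, and then $\dot X=0$. The implicit function theorem gives a solution for small $s>0$, which must be $v_\la$. Hence $v^*(2h-1)=v^*(2h)=z_h$ and $\delta_h\sim\la^{1/d}$.

\medskip\noindent\textbf{Step 3:} \emph{The defect.}
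Let $\gamma_k:=|g(k)-v^*(k)|$, and let $k\in\{2h-1,2h\}$. By Steps 1 and 2, optimal play moves from $k$ to the other state of the pair with probability equivalent to $d\gamma_k\la^{1-1/d}$. It moves to the other neighbor $\ell$ of $k$ with probability equivalent to $(d-1)\gamma_k\la/|\nabla v^*(k,\ell)|$. By \eqref{euler}, $w_\la$ is increasing and, on $\{k_m=k\}$,
\[
\E\big[\,|\Delta_mw_\la|\;\big|\,\F_m\big]\sim2(d-1)\gamma_k\la .
\]
Since the state moves only to its neighbors, $L_m\phi_k=\pm L_mw_\la$ whenever $k_m\neq k$. For $T=\lfloor\al/\la\rfloor$, we deduce from \eqref{drift} that
\begin{equation}\label{local}
2(d-1)\,\gamma_k\,\la\sum_{m\leq T}\PP(k_m=k)=\E|v^*(k_{T+1})-z_h|-(z_h-z_1)+o(1).
\end{equation}
The right-hand side is at most $1+o(1)$. Summing over $k$, the probability that $k_{T+1}$ is not absorbing is therefore at most $C/\al+o(1)$, with $C$ independent of $\al$. Also, $\E[v^*(k_{T+1})]=z_1+o(1)$ by \eqref{drift}. So, up to $O(1/\al)+o(1)$, the right-hand side of \eqref{local} equals
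\[
z_1(1-z_h)+(1-z_1)z_h-(z_h-z_1)=2z_1(1-z_h).
\]
If $\la^{1-1/d}W\to0$, the state changes during a given window with conditional probability $o(1)$. Both $|\E[e_m\,|\,\F_m]|$ and $\E[\,|e_m|\;|\,\F_m]$ then equal $\gamma_{k_m}+o(1)$, uniformly. Summing \eqref{local} over the $2n$ non-absorbing states and letting $\al\to\infty$ gives the formula.

The only order in $(0,1)$ is $1/d$, so $\be(\Ga)\in\{0,1-1/d\}$. The defect is positive, so Theorem \ref{thm_critical}$(i)$ rules out $0$.
\end{proof}

\paragraph{End of the proof of Theorem \ref{thm_size}.}
Let $\be=1-1/d$. For $N\leq3$ the bound is $0$. For $N\geq4$, take $n=\lfloor N/2\rfloor-1$, and add an isolated absorbing state if $N$ is odd. The window $W=\lceil\la^{-\be}/\ln(1/\la)\rceil$ has exponent $\be$, and Proposition \ref{prop_chain} applies to it. As $z_1,\dots,z_n$ tend to $1/2$, the defect tends to $\frac n{2(d-1)}=\frac{1-\be}{2\be}\,n$. \hfill$\square$

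\begin{rem}
In the game of \cite[Section 5.1]{COZ}, optimal play switches with probability $\sim2\sqrt\la$ and is absorbed with probability $\sim\la$. Before absorption, $|g_m-v^*(k_m)|=1/2$. From a non-absorbing state, the defect on windows of length $o(\la^{-1/2})$ is thus $1/2$. This is the bound \eqref{size} for $N=4$ and $\be=1/2$.
\end{rem}

\subsection{A six-state game for each rational exponent above one half}

Let $1\leq p<r$ be coprime integers. For symmetry we use payoffs in $[-1,1]$; an increasing affine change of the payoffs does not affect $\be(\Ga)$. The states are $\pm A$, $\pm B$ and $\pm C$, with payoffs $\pm1$, $0$ and $\pm1$ respectively. The states $\pm C$ are absorbing, and all transitions are deterministic.
\begin{itemize}
\item In state $A$ each player has two actions, and the next state is given by $\begin{pmatrix}A&-A\\B&C\end{pmatrix}$.
\item In state $B$ each player has actions $0,\dots,r-1$. Let $\sigma(i)\in\{0,\dots,r-1\}$ be the residue of $i-p$ modulo $r$, so that $\sigma$ is a cycle of length $r$. The pair $(i,i)$ leads to $A$ if $i<p$, and to $C$ if $i\geq p$. The pair $(i,\sigma(i))$ leads to $-B$. All other pairs lead to $B$.
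\item States $-A$ and $-B$ are mirror images of $A$ and $B$: $q(-\ell\,|\,{-k},j,i):=q(\ell\,|\,k,i,j)$.
\end{itemize}

\begin{proposition}\label{prop_six}
This game has critical exponent $r/(p+r)$.
\end{proposition}

\begin{proof}
Put $\rho=s^{p+r}$. We look for a solution of Shapley's equation of the form
\[
v(C)=1,\qquad v(B)=\tfrac12s^pX,\qquad v(A)=v(B)+s^rY,\qquad v(-k)=-v(k),
\]
with $(s,X,Y)$ close to $(0,1,1)$ and $s>0$. By symmetry, it is enough to consider states $A$ and $B$.

\medskip\noindent\textbf{Step 1:} \emph{State $A$.}
The transition game is $\begin{pmatrix}0&-b\\-c&e\end{pmatrix}$, where $b=2v(A)$, $c=s^rY$ and $e=1-v(A)$. Its value is $-bc/(b+c+e)$. It is optimal to play the second row with probability $b/(b+c+e)$, and the second column with probability $c/(b+c+e)$. After division by $\rho$, the equation in state $A$ reads
\begin{equation}\label{eqA}
(X+2s^{r-p}Y)\,Y=e\,(b+c+e).
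\end{equation}

\medskip\noindent\textbf{Step 2:} \emph{State $B$.}
Let $E$ be the transition game, and set $\xi_i:=r-1-\sigma(i)$. The numbers $\xi_i$ are a permutation of $0,\dots,r-1$. Moreover $\xi_i+i=p-1$ if $i<p$, and $\xi_i+i=p+r-1$ if $i\geq p$. It follows that
\[
E(i,j)=s^{\,p+r-1-\xi_i-j}\,\tilde E(i,j),
\]
where the non-zero entries of $\tilde E$ are
\[
\tilde E(i,i)=Y\ \ (i<p),\qquad\tilde E(i,i)=1-v(B)\ \ (i\geq p),\qquad\tilde E(i,\sigma(i))=-X.
\]
Since $\sigma$ is a single cycle, $\det\tilde E=Y^p(1-v(B))^{r-p}-X^r$.

Let $\Lambda(i,j)$ be the cofactors of $\tilde E$. At $(s,X,Y)=(0,1,1)$, $\tilde E$ is the identity minus the matrix of $\sigma$. Its row and column sums vanish, so all its cofactors are equal. Their common value is $1$, because deleting one index from the cycle leaves a nilpotent matrix. As in the formulas of Shapley and Snow \cite{SS50}, set
\[
S:=\sum_{i,j}s^{\xi_i+j}\Lambda(i,j),\qquad x_i:=\frac1S\sum_js^{\xi_i+j}\Lambda(i,j),\qquad y_j:=\frac1S\sum_is^{\xi_i+j}\Lambda(i,j).
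\]
Near $(0,1,1)$, $x$ and $y$ are mixed actions. As $(s,X,Y)$ tends to this point, $S\to1$, $x_i\sim s^{\xi_i}$ and $y_j\sim s^j$. By cofactor expansion, all coordinates of $Ey$ and $x^\top E$ equal $s^{p+r-1}\det\tilde E/S$. So this is the value of $E$, and $x,y$ are optimal. The equation in state $B$ reads
\begin{equation}\label{eqB}
Y^p(1-v(B))^{r-p}-X^r=s\,S\,v(B).
\end{equation}

\medskip\noindent\textbf{Step 3:} \emph{The value.}
Equations \eqref{eqA} and \eqref{eqB} are polynomial in $(s,X,Y)$. At $s=0$ they reduce to $XY=1$ and $Y^p-X^r=0$, and the Jacobian determinant at $(1,1)$ is $p+r\neq0$. By the implicit function theorem, $v_\la$ has the proposed form, with $X,Y\to1$. In particular, $(A,-A)$ has order $a:=p/(p+r)$, and no pair has a smaller positive order.

\medskip\noindent\textbf{Step 4:} \emph{A pair of order $a$ is active.}
The mixed actions above and their mirror images define a Puiseux family, with initial state $A$. Its transition probabilities $Q$ satisfy $Q(-k,-\ell)=Q(k,\ell)$ and
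\[
Q(A,B)\sim s^p,\quad Q(A,-A)\sim s^r,\quad Q(A,C)\sim s^{p+r},\quad Q(B,A)\sim p\,s^{p-1},\quad Q(B,C)\sim(r-p)\,s^{p+r-1}.
\]
Write $\nu_A:=\nu_\la(A)+\nu_\la(-A)$, and define $\nu_B$ and $\nu_C$ in the same way. Each exit from $\{B,-B\}$ follows an entrance, so $\nu_BQ(B,A)\leq\nu_AQ(A,B)$, and thus $\nu_B=O(s\,\nu_A)$. Next,
\[
\nu_C\leq\la^{-1}\big(\nu_AQ(A,C)+\nu_BQ(B,C)\big)=O(\nu_A).
\]
As $\nu_A+\nu_B+\nu_C=1/\la$, the quantity $\la\nu_A$ stays bounded away from $0$. So does
\[
\la^a\big(\nu_\la(A,-A)+\nu_\la(-A,A)\big)=\la^a\,\nu_A\,Q(A,-A)\sim\la\,\nu_A .
\]
One of these two pairs is therefore active, and $\be(\Ga)=1-a$.
\end{proof}

\paragraph{End of the proof of Theorem \ref{thm_exponents}.}
Section \ref{sec_excluded} shows that no exponent outside the stated sets occurs. The exponent $0$ is obtained with a constant payoff function. Proposition \ref{prop_chain} with $n=1$ gives $1-1/d$ with four states, for every $d\geq2$. Proposition \ref{prop_six} gives every rational number in $(1/2,1)$ with six states. Finally, adding isolated absorbing states does not change the active pairs. \hfill$\square$

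\subsection{The optimal constant for four states}

The restriction to $\be=1-1/d$ in the second part of Theorem \ref{thm_size} cannot be removed. For $N=4$, the optimal constant is a step function of $\be$.

\begin{proposition}
Let $\be\in(0,1)$ and $d:=\lceil1/(1-\be)\rceil$. Over all four-state games, optimal families and windows of exponent $\be$, the maxima of $\Dup$ and $\Dlo$ both equal $\frac1{2(d-1)}$.
\end{proposition}

\begin{proof}
This value is attained in Proposition \ref{prop_chain} with $n=1$, $z_1=1/2$ and $W=\lceil\la^{-\be}/\ln(1/\la)\rceil$. Conversely, suppose that $\Dup(\pi,W)>0$. By Theorems \ref{thm_critical} and \ref{thm_exponents}, $\be\leq\be(\Ga)=1-1/d'$ for an integer $d'\geq d$. There are then exactly two interior states, and they form a pair of order $1/d'\leq1-\be$. In \eqref{refined}, the corresponding slope is $1/(d'-1)$ and the two adjacent slopes are $0$. Hence $\Dup(\pi,W)\leq\frac1{2(d'-1)}\leq\frac1{2(d-1)}$.
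\end{proof}

We have not determined the optimal constant when $N\geq5$ and $1/(1-\be)$ is not an integer. Also, Theorem \ref{thm_critical} makes no statement about windows of the exact order $\la^{-\be(\Ga)}$.

\begin{thebibliography}{99}

\bibitem{AOB} L.~Attia and M.~Oliu-Barton, \emph{Shapley--Snow kernels, multiparameter eigenvalue problems and stochastic games}, arXiv:1810.08798.

\bibitem{BK76} T.~Bewley and E.~Kohlberg, \emph{The asymptotic theory of stochastic games}, Mathematics of Operations Research \textbf{1} (1976), 197--208.

\bibitem{BK78} T.~Bewley and E.~Kohlberg, \emph{On stochastic games with stationary optimal strategies}, Mathematics of Operations Research \textbf{3} (1978), 104--125.

\bibitem{COZ} O.~Catoni, M.~Oliu-Barton and B.~Ziliotto, \emph{Constant payoff in zero-sum stochastic games}, arXiv:1811.04518.

\bibitem{JOB20} B.~Jaffuel and M.~Oliu-Barton, \emph{Occupation measures arising in finite stochastic games}, arXiv:2003.02487.

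\bibitem{K74} E.~Kohlberg, \emph{Repeated games with absorbing states}, Annals of Statistics \textbf{2} (1974), 724--738.

\bibitem{OB20} M.~Oliu-Barton, \emph{Constant payoff in absorbing games}, arXiv:2003.02663.

\bibitem{RZ24} T.~Ragel and B.~Ziliotto, \emph{Constant payoff property in zero-sum stochastic games with a finite horizon}, arXiv:2409.05683.

\bibitem{Sh53} L.~S. Shapley, \emph{Stochastic games}, Proceedings of the National Academy of Sciences of the USA \textbf{39} (1953), 1095--1100.

\bibitem{SS50} L.~S. Shapley and R.~N. Snow, \emph{Basic solutions of discrete games}, Contributions to the Theory of Games I, Annals of Mathematics Studies \textbf{24} (1950), 27--35.

\bibitem{SVV10} S.~Sorin, X.~Venel and G.~Vigeral, \emph{Asymptotic properties of optimal trajectories in dynamic programming}, Sankhya A \textbf{72} (2010), 237--245.

\bibitem{SV18} S.~Sorin and G.~Vigeral, \emph{Zero-sum stochastic games: limit optimal trajectories}, arXiv:1812.08414.

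\end{thebibliography}

\end{document}
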